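\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Hybrid-$(\ell_1,\ell_2)$ Sparse Sampling from One Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kundu, Drineas and Magdon-Ismail bounded the number of entries that hybrid-$(\ell_1,\ell_2)$
sampling needs to approximate a matrix in the spectral norm. Their proof invokes the matrix
Bernstein inequality, and through it the Golden--Thompson inequality. We replace that whole chain
by an argument of about a page, which uses the spectral theorem and one inequality in a single
real variable, and keeps every constant. We also point out that a variance estimate in the
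original proof can fail for non-square matrices. A separate elementary argument shows that the
theorem holds as stated for these matrices too.
\end{abstract}

\section{Introduction}

Element-wise sparsification replaces a data matrix by a few of its entries, suitably rescaled.
If the result is close to the data in the spectral norm, then its leading singular vectors can
serve as approximate principal components. The basic question is how many entries are enough.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\underline{\bf Problem: sample size for hybrid sampling}\\[0.08in]
Fix a nonzero $A\in\R^{m\times n}$ and $\alpha\in(0,1]$. Draw $s$ positions independently from
the distribution
\begin{equation}\label{eq:p}
p_{ij}=\alpha\,\frac{|A_{ij}|}{\norm{A}_1}+(1-\alpha)\,\frac{A_{ij}^2}{\norm{A}_F^2}.
\end{equation}
For which $s$ is the resulting unbiased sketch within $\epsilon\norm{A}_2$ of $A$ in the
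spectral norm, with probability at least $1-\delta$?
\end{minipage}}
\end{center}

The main theorem of Kundu, Drineas and Magdon-Ismail \cite[Theorem~1]{KDM} gives an explicit
answer. We prove it here from first principles.

\subsection{Notation}

We write $\norm{\cdot}_2$ for the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm,
$\norm{\cdot}_1$ for the sum of the absolute values of the entries, and $\norm{\cdot}$ for the
Euclidean norm of a vector. The standard basis vectors are $e_i$, and $\preceq$ is the
semidefinite order. The problem is invariant under transposition, so we assume $m\le n$.
Let $\sigma=\sigma_m(A)$ be the smallest singular value of $A$; thus $AA^T\succeq\sigma^2I$.
For $Y\in\R^{m\times n}$ put
\[
\widehat Y=\begin{pmatrix}0&Y\\ Y^T&0\end{pmatrix},\qquad \Phi(Y)=\tr e^{\widehat Y}.
\]
Then $\Phi(0)=m+n$. Also $\Phi(Y)\ge e^{\norm{Y}_2}$, because the largest eigenvalue of
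$\widehat Y$ is $\norm{Y}_2$.

\subsection{Prior work}

Achlioptas and McSherry \cite{AM} introduced element-wise sparsification. Drineas and Zouzias
\cite{DZ} analyzed it with the matrix Bernstein inequality, and \cite{AKL,KD,KDM,BKKS} take the
same route. The version used in \cite{KDM} is that of Recht \cite[Theorem~3.2]{Recht}. It comes
from the method of Ahlswede and Winter \cite{AW}, who follow the trace exponential one summand at
a time using the Golden--Thompson inequality $\tr e^{H+Z}\le\tr(e^He^Z)$. The usual proof of that
inequality needs the Lie product formula and a trace inequality for powers of products. Tropp's
proof of matrix Bernstein \cite{Tropp12,Tropp26} uses Lieb's concavity theorem instead. We take
the dilation $\widehat Y$, the potential $\Phi$ and the final Markov step from this literature.

The closest work in method is that of Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT}.
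They avoid both Golden--Thompson and Lieb by lifting a scalar inequality to traces through the
eigenbases of two matrices. This device is the generalized Klein inequality
\cite[Proposition~3]{Petz}, and we use it too. Their argument continues with exchangeable pairs
and differential inequalities. The resulting Bernstein bound \cite[Corollary~5.2]{MJCFT} has
larger constants, so it does not give the theorem of \cite{KDM}.

\subsection{Our Contributions}

$\bullet$ Section~\ref{sec:proof} is a complete replacement for the proof in \cite{KDM} and for
the results on which that proof depends. It covers every matrix for which the original argument
is valid. It needs no limits of matrix products, no derivatives of matrix functions and no
operator convexity. The statement of our trace bound, Lemma~\ref{lem:trace}, is a familiar
consequence of Golden--Thompson. What appears to be new is its proof, in which the hypothesis
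$Z\preceq\beta I$ is used only to say that $\tr(ZN^2)\le\beta\tr N^2$ for one symmetric
matrix $N$.

$\bullet$ Section~\ref{sec:wide} closes a gap in the original argument, described next. That
section is longer than Section~\ref{sec:proof}. It treats a case for which we know no earlier
proof.

\subsubsection{An Example of the Gap for Non-square Matrices}\label{sec:example}

The sample size in \cite{KDM} includes a saving of $\sigma^2$ in the variance. Its derivation
(Lemma~3 there, together with the transposed version) needs both $AA^T\succeq\sigma^2I$ and
$A^TA\succeq\sigma^2I$. The second is false when $m<n$ and $\sigma>0$, and the variance bound
itself can then fail. Take
\[
A=\begin{pmatrix}1&1&1&0&0\\1&1&0&1&0\\1&1&0&0&1\end{pmatrix}.
\]
In the notation of Section~\ref{sec:main}, $\nu=c_1=c_2=27$ and $\sigma=1$, so the claimed
bound is $\rho^2=26$. But $A(e_1-e_2)=0$, so by \eqref{eq:var} the variance matrix $\E M^TM$
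has the eigenvalue $27$.

One remedy is to read $\sigma$ as $0$ for non-square matrices. With that reading,
Section~\ref{sec:proof} alone proves the theorem for all $A$. We keep the stronger, literal
reading $\sigma=\sigma_m(A)$, which is the only reason for Section~\ref{sec:wide}.

\section{Main Result}\label{sec:main}

Let $\Omega$ consist of $s$ independent draws $(i_t,j_t)$ from \eqref{eq:p}. The sketch is
\[
\mathcal S_\Omega(A)=\frac1s\sum_{t=1}^s\frac{A_{i_tj_t}}{p_{i_tj_t}}\,e_{i_t}e_{j_t}^T .
\]
Give the position $(i,j)$ the \emph{weight} $\xi_{ij}=A_{ij}^2/p_{ij}$, with $\xi_{ij}=0$ if
$A_{ij}=0$. Let $r_i=\sum_j\xi_{ij}$ and $c_j=\sum_i\xi_{ij}$, and let $\nu$ be the largest of
these $m+n$ sums.

\begin{theorem}[{\cite[Theorem~1]{KDM}}]\label{thm:main}
Let $A\in\R^{m\times n}$ be nonzero, $\alpha\in(0,1]$, $\epsilon>0$ and $\delta\in(0,1)$. Set
\[
\rho^2=\nu-\sigma^2,\qquad
\gamma=\max_{A_{ij}\ne0}\frac{|A_{ij}|}{p_{ij}}+\norm{A}_2,\qquad
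f(\alpha)=\rho^2+\frac{\gamma\epsilon\norm{A}_2}{3}.
\]
If
\begin{equation}\label{eq:s}
s\ \ge\ \frac{2f(\alpha)}{\epsilon^2\norm{A}_2^2}\,\ln\frac{m+n}{\delta},
\end{equation}
then $\norm{\mathcal S_\Omega(A)-A}_2\le\epsilon\norm{A}_2$ with probability at least
$1-\delta$. Any minimizer $\alpha^*$ of $f$ gives the smallest threshold in \eqref{eq:s}.
\end{theorem}

Substituting \eqref{eq:p} into $\xi_{ij}$, $\rho^2$ and $\gamma$ gives exactly the expressions
in \cite{KDM}. The last sentence of the theorem is immediate, since \eqref{eq:s} depends on
$\alpha$ only through $f$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start with the scalar inequality.

\begin{lemma}\label{lem:scalar}
For every real $x$, with $q=q(x)=e^{x/2}-1$,
\[
e^x\le 1+x+2xq-2\left(1-\frac x3\right)q^2 .
\]
\end{lemma}

\begin{proof}
The left side minus the right side, multiplied by $3e^{-x/2}$, is
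\[
g(x)=(9-2x)e^{x/2}-12-2x+(3+x)e^{-x/2}.
\]
We have $g(0)=g'(0)=0$ and $4e^{x/2}g''(x)=\big[(1-x)e^x-1\big]-x(e^x-1)\le0$. Hence $g\le0$.
\end{proof}

Next we sum this inequality over pairs of eigenvalues.

\begin{lemma}\label{lem:trace}
If $H$ and $Z$ are real symmetric matrices and $Z\preceq\beta I$ with $\beta<3$, then
\[
\tr e^{H+Z}\le\tr e^H+\tr(Ze^H)+\frac{\tr(Z^2e^H)}{2(1-\beta/3)}.
\]
\end{lemma}

\begin{proof}
Let $K=H+Z$, and choose orthonormal eigenbases with $Hu_k=\lambda_ku_k$ and $Kv_l=\mu_lv_l$.
For a function $\varphi$ of $x$, define the nonnegatively weighted sum
\[
L[\varphi]=\sum_{k,l}e^{\lambda_k}(u_k^Tv_l)^2\,\varphi(\mu_l-\lambda_k)
=\sum_k e^{\lambda_k}\,u_k^T\varphi(K-\lambda_kI)\,u_k .
\]
Since $(K-\lambda_kI)u_k=Zu_k$, the second expression gives
\[
L[e^x]=\tr e^K,\qquad L[1]=\tr e^H,\qquad L[x]=\tr(Ze^H),\qquad L[x^2]=\tr(Z^2e^H).
\]
The symmetric matrix $N=e^{K/2}-e^{H/2}$ satisfies
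$u_k^TNv_l=e^{\lambda_k/2}(u_k^Tv_l)\,q(\mu_l-\lambda_k)$. Therefore $L[q^2]=\tr N^2$, and
\[
L[xq^2]=\sum_{k,l}(\mu_l-\lambda_k)(u_k^TNv_l)^2=\tr(KN^2)-\tr(HN^2)=\tr(ZN^2)\le\beta L[q^2].
\]
Apply $L$ to Lemma~\ref{lem:scalar}. With $c=2(1-\beta/3)>0$ we obtain
\[
L[e^x]\le L[1]+L[x]+L[2xq-cq^2]\le L[1]+L[x]+L[x^2]/c. \qedhere
\]
\end{proof}

We now turn to the sketch. The error $\mathcal S_\Omega(A)-A$ is the average of $s$ independent
copies $M_1,\dots,M_s$ of $M=(A_{ij}/p_{ij})e_ie_j^T-A$, where $(i,j)$ is drawn from
\eqref{eq:p}. We have $\E M=0$, $\norm{M}_2\le\gamma$, and
\begin{equation}\label{eq:var}
\E MM^T=\diag(r_i)-AA^T\preceq\rho^2I,\qquad \E M^TM=\diag(c_j)-A^TA .
\end{equation}
If $\rho=0$ then $M=0$ and there is nothing to prove, so let $\rho>0$. We claim that for every
fixed $Y\in\R^{m\times n}$ and $0<\theta<3/\gamma$,
\begin{equation}\label{eq:step}
\E\,\Phi(Y+\theta M)\le\left(1+\frac{\theta^2\rho^2}{2(1-\theta\gamma/3)}\right)\Phi(Y).
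\end{equation}
Suppose that $\E M^TM\preceq\rho^2I$. This is the condition on which the proof in \cite{KDM}
relies, and by \eqref{eq:var} it holds if $m=n$ or $\sigma=0$. Then
$\E\widehat M^2\preceq\rho^2I$, and \eqref{eq:step} follows by taking expectations in
Lemma~\ref{lem:trace} with $H=\widehat Y$, $Z=\theta\widehat M$ and $\beta=\theta\gamma$.
For the remaining matrices, \eqref{eq:step} is proved in Section~\ref{sec:wide}.

Let $\tau=\epsilon\norm{A}_2$ and $\theta=\tau/f(\alpha)$, so that
$1-\theta\gamma/3=\rho^2/f(\alpha)>0$. The factor in \eqref{eq:step} is then
$1+\theta\tau/2\le e^{\theta\tau/2}$. Applying \eqref{eq:step} to each sample, conditionally on
the earlier ones, gives $\E\,\Phi(\theta\sum_tM_t)\le(m+n)e^{s\theta\tau/2}$. By Markov's
inequality and \eqref{eq:s},
\[
\mathbb P\Big[\big\|\textstyle\sum_tM_t\big\|_2>s\tau\Big]
\le e^{-s\theta\tau}\,\E\,\Phi\big(\theta\textstyle\sum_tM_t\big)
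\le(m+n)\,e^{-s\tau^2/(2f(\alpha))}\le\delta ,
\]
which is the assertion of the theorem. \qed

\section{Keeping the Term $\sigma^2$ for Non-square Matrices}\label{sec:wide}

Here we prove \eqref{eq:step} for $m<n$ and $\sigma>0$. By Section~\ref{sec:example}, the bound
$\E\norm{MW^T}_F^2\le\rho^2\norm{W}_F^2$ can fail. We show that only the symmetric part of
$MW^T$ matters (Lemma~\ref{lem:cosh}), and that the bound holds for this part
(Lemma~\ref{lem:sym}).

\begin{lemma}\label{lem:cosh}
Let $H$ and $Z$ be real symmetric matrices with $\norm{Z}_2\le\beta<3$. For symmetric $T$ put
$Q(T)=\frac23\tr(2Z^2T^2+ZTZT)$. Then
\[
\tr\cosh(H+Z)\le\tr\cosh H+\tr(Z\sinh H)+\frac{\tr Z^2+Q(\sinh(H/2))}{2(1-\beta/3)}.
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\sinh(x/2)$ and $z=\tr Z^2$. As functions of $t\in[0,1]$, define
\[
T=\psi(H+tZ),\qquad F=\tr\cosh(H+tZ),\qquad G=z+Q(T).
\]
Fix $t$ and work in an eigenbasis of $H+tZ$, with eigenvalues $\lambda_k$. Let
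$\langle\varphi\rangle_{kl}$ be the mean of $\varphi$ over the interval between $\lambda_k$ and
$\lambda_l$, or its value there if they coincide. For entire $\varphi$, the derivative of
$\varphi(H+tZ)$ has entries $Z_{kl}\langle\varphi'\rangle_{kl}$. This is the Daleckii--Krein
formula \cite[Section~V.3]{Bhatia}; it is verified on monomials by the product rule.

Both $\psi^2$ and $\psi'>0$ are increasing functions of $|x|$, so they have nonnegative
covariance on every interval (Chebyshev's inequality). With $\psi_k=\psi(\lambda_k)$, this gives
\[
\langle\psi^2\rangle_{kl}\le\frac{\langle\psi^2\psi'\rangle_{kl}}{\langle\psi'\rangle_{kl}}
=\frac{\psi_k^2+\psi_k\psi_l+\psi_l^2}{3}.
\]
Since $\cosh=1+2\psi^2$ and $8(\psi')^2=1+\cosh$, it follows that
\[
F''=\sum_{k,l}Z_{kl}^2\langle\cosh\rangle_{kl}\le G,\qquad
\norm{T'}_F^2\le\sum_{k,l}Z_{kl}^2\langle(\psi')^2\rangle_{kl}=\frac{z+F''}8\le\frac{z+G}8 .
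\]
In an eigenbasis of $Z$, with eigenvalues $\zeta_k$, we have
$Q(S)=\frac23\sum_{k,l}S_{kl}^2(\zeta_k^2+\zeta_k\zeta_l+\zeta_l^2)$ for symmetric $S$. So
$0\le Q(S)\le2\beta^2\norm{S}_F^2$, and Cauchy--Schwarz for the form $Q$ yields
\[
G'\le2\sqrt{Q(T)\,Q(T')}\le\beta\sqrt{(G-z)(G+z)}\le\beta G .
\]
Thus $F''(t)\le e^{\beta t}G(0)$. Taylor's formula finishes the proof, because
\[
\int_0^1(1-t)e^{\beta t}\,dt=\sum_{k\ge0}\frac{\beta^k}{(k+2)!}\le\frac1{2(1-\beta/3)}.\qedhere
\]
\end{proof}

The next lemma is the only place where the form of \eqref{eq:p} matters. We have
$\xi_{ij}=h(|A_{ij}|)$, where $h(0)=0$ and
\begin{equation}\label{eq:h}
\frac1{h(t)}=\frac{\alpha}{t\norm{A}_1}+\frac{1-\alpha}{\norm{A}_F^2}\qquad(t>0).
\end{equation}
The function $h$ is increasing and concave, and hence subadditive.

\begin{lemma}\label{lem:sym}
For every $W\in\R^{m\times n}$, we have $\E\norm{MW^T+WM^T}_F^2\le4\rho^2\norm{W}_F^2$.
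\end{lemma}

\begin{proof}
Since $\norm{e_iv^T+ve_i^T}_F^2=2\norm{v}^2+2v_i^2$ for $v\in\R^m$, the left side equals
\[
2\sum_{i,j}(c_j+\xi_{ij})W_{ij}^2-\norm{AW^T+WA^T}_F^2 .
\]
We keep only the diagonal entries in the subtracted term and argue row by row. Fix $i$, let $a$
and $x$ be the $i$-th rows of $A$ and $W$, and drop the index $i$ from $p_{ij}$ and $\xi_{ij}$.
With $d_j=2\nu-c_j-\xi_j\ge\nu-\xi_j$, we need
$2\sigma^2\norm{x}^2-2\langle a,x\rangle^2\le\sum_jd_jx_j^2$. Every row of $A$ has norm at least
$\sigma$, so $\kappa=\sigma^2/\norm{a}^2\le1$. It therefore suffices to prove
\begin{equation}\label{eq:row}
2\kappa\Lambda\le\sum_jd_jx_j^2,\qquad\text{where }
\Lambda=\norm{a}^2\norm{x}^2-\langle a,x\rangle^2 .
\end{equation}
Order the columns so that $|a_1|\ge|a_2|\ge\cdots$.

\smallskip\noindent\emph{The case $m\ne2$.}
Put $\pi=p_1+p_2$. Lagrange's identity, the relation $a_j^2=p_j\xi_j$ and Cauchy--Schwarz give
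\[
\Lambda=\sum_{j<k}(a_jx_k-a_kx_j)^2\le\sum_{j<k}(p_j+p_k)(\xi_jx_k^2+\xi_kx_j^2)
\le\pi\sum_j(\nu-\xi_j)x_j^2 .
\]
If $m=1$, then $d_j=2(\nu-\xi_j)$ and \eqref{eq:row} follows. If $m\ge3$, it is enough to show
$\kappa\pi\le1/2$, and we may assume $\pi>1/2$. Some other row then has total probability less
than $1/4<p_1$. Its entries are smaller than $|a_1|$ in magnitude, so their weights are at most
$\xi_1$, and its squared norm is at most $\xi_1/4$. Hence $\sigma^2\le\xi_1/4$, while
$\norm{a}^2\ge p_1\xi_1\ge\pi\xi_1/2$. This gives $\kappa\pi\le1/2$.

\smallskip\noindent\emph{The case $m=2$.}
Let $b$ be the other row, with weights $\eta_j$, and let $\Xi$ be the largest weight in $A$.
Then $2\sigma^2\le\norm{A}_F^2\le\Xi$, since $\norm{A}_F^2$ is the mean weight under
\eqref{eq:p}. If $\xi_j\le\nu/2$, then
\[
d_j=2\nu-2\xi_j-\eta_j\ge\max\{\nu-\xi_j,\ \nu-\eta_j\}\ge\Xi .
\]
The last step holds because $\nu-\xi_j$ bounds $\eta_j$ and all $\xi_k$ with $k\ne j$, and
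symmetrically for $\nu-\eta_j$. So $d_j\ge\Xi\ge2\sigma^2$ for all $j\ge2$. If also
$\xi_1\le\nu/2$, then \eqref{eq:row} follows from $\kappa\Lambda\le\sigma^2\norm{x}^2$.

Suppose that $\xi_1>\nu/2$, and rescale $A$ so that $a_1=1$. Write $a=(1,a')$, $b=(b_1,b')$,
$x=(x_1,x')$, and put $y=\norm{a'}$, $z=|b_1|$, $w=\norm{b'}$. If $y=0$, then
$\kappa\Lambda=\sigma^2\norm{x'}^2$ and we are done, so let $y>0$. By subadditivity,
$h(y)\le\nu-\xi_1<h(1)$, so $y<1$. Also $h(z)\le\nu-\xi_1$. Put $u=2\max\{y,z\}-z$. Concavity
gives
\[
d_1=2(\nu-\xi_1)-h(z)\ge2h\Big(\frac{u+z}2\Big)-h(z)\ge h(u).
\]
We need two further bounds:
\[
2y^2/u\le y+z,\qquad 2\kappa\le1+w .
\]
The first is clear if $z\ge y$; otherwise $u(y+z)=2y^2+z(y-z)$. The second is clear if $w\ge1$.
Otherwise, applying $A^T$ to a unit vector orthogonal to the first column of $A$ gives
$\sigma^2\le y^2+w^2$, and $2(y^2+w^2)\le2(y^2+w)\le(1+y^2)(1+w)$ because $y,w\le1$.
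Using these bounds, \eqref{eq:h} and $\Xi\ge h(1)$, we get
\[
2\kappa\Big(\frac{y^2}{d_1}+\frac1\Xi\Big)
\le2\kappa\Big(\frac{y^2}{h(u)}+\frac1{h(1)}\Big)
\le\alpha\,\frac{y+z+1+w}{\norm{A}_1}+(1-\alpha)\frac{2\sigma^2}{\norm{A}_F^2}\le1 .
\]
Finally, write $x'=ta'/y+x''$ with $x''\perp a'$. By Cauchy--Schwarz and the last display,
\[
2\kappa\Lambda=2\kappa(yx_1-t)^2+2\sigma^2\norm{x''}^2
\le d_1x_1^2+\Xi t^2+\Xi\norm{x''}^2\le\sum_jd_jx_j^2 .\qedhere
\]
\end{proof}

We can now prove \eqref{eq:step}. Odd powers of a dilation are dilations, and so have trace
zero. Hence $\Phi(Y)=\tr\cosh\widehat Y$ for every $Y$, and $\sinh(\widehat Y/2)=\widehat W$ for
some $W\in\R^{m\times n}$. The identity $\cosh x=1+2\sinh^2(x/2)$ then gives
\[
\Phi(Y)=m+n+4\norm{W}_F^2 .
\]
Apply Lemma~\ref{lem:cosh} with $H=\widehat Y$, $Z=\theta\widehat M$ and $\beta=\theta\gamma$.
The linear term has mean zero. The product $\widehat M\,\widehat W$ is block diagonal with
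blocks $MW^T$ and $M^TW$, and the squares of these blocks have equal trace. Therefore
\[
\tr Z^2+Q(\widehat W)=\theta^2\Big(2\norm{M}_F^2+\frac43\norm{M^TW}_F^2
+\frac23\norm{MW^T+WM^T}_F^2\Big).
\]
We bound the means of the first two terms using $\E MM^T\preceq\rho^2I$ from \eqref{eq:var}, and
the mean of the third by Lemma~\ref{lem:sym}. The total is at most
\[
\theta^2\rho^2\Big(2m+\frac43\norm{W}_F^2+\frac83\norm{W}_F^2\Big)\le\theta^2\rho^2\,\Phi(Y).
\]
This proves \eqref{eq:step}, and with it Theorem~\ref{thm:main}, for all $A$. \qed

\section{Conclusion}

The guarantee for hybrid sampling follows from a bound on the growth of $\Phi$ under one sample.
Wherever the original analysis applies, this bound is Lemma~\ref{lem:scalar} summed over two
eigenbases, and the Bernstein constant comes from completing a square. For the other matrices,
the stated sample size remains valid because only the symmetrized variance of
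Lemma~\ref{lem:sym} is needed in place of $\E M^TM$.

\end{document}
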